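# A Polynomial Algorithm That Makes Matrices Optimally Sparse When a Hidden Equivalent Matrix Has Long Random Entries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finding a sparsest matrix with a given row space is NP-hard, but Hoffman and McCormick showed that it is easy when the non-zeros of the given matrix are generic. We treat the case in which the generic matrix is hidden. Let $S$ be an $m\times n$ matrix with an arbitrary pattern of full structural rank and at most $w$ non-zeros per column. Suppose that its non-zeros are independent random fixed-point numbers with at least $wm$ bits, times logarithmic factors. A deterministic polynomial algorithm is presented that, with high probability over $S$, turns every exactly given rational matrix with the row space of $S$ into a sparsest one. It reads the hidden pattern from the row space by two rounds of lattice reduction. A second, randomized algorithm uses derivatives instead. It solves the problem for a matrix of rational functions whenever some equivalent matrix has algebraically independent non-zeros. In contrast, the promise that some equivalent matrix has the Hoffman–McCormick matching property does not give a polynomial algorithm unless NP = RP. The lattice algorithm also yields dictionary learning with adversarial supports, for long random coefficients and exponentially small noise.

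## 1. Introduction

The work needed to solve a large system of linear constraints depends heavily on its number of non-zeros, and that number depends on how the constraints happen to be written. Call two matrices *equivalent* if they have the same row space. Hoffman and McCormick (1982) posed the Sparseness Problem (SP):

> Given a matrix $A$, find an equivalent matrix $\overline A$ with as few non-zeros as possible.

Their paper contains Stockmeyer's proof that (SP) is NP-hard, together with a polynomial algorithm for matrices whose non-zeros are in general position. Chang and McCormick (1992) refined the algorithm, Brualdi, Friedland and Pothen (1995) studied the same generic class algebraically, and Gottlieb and Neylon (2010) showed that the general problem is hard to approximate. The matching algorithms choose their eliminations from the pattern of $A$, and so cannot seek out numerical cancellation. Hoffman and McCormick ended by asking for an efficient method that does exploit cancellation, at least on some interesting class of problems.

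We consider the class
$$A=TS, \tag{1}$$
where $S$ is generic but unknown, and $T$ is an arbitrary non-singular matrix that may depend on $S$. Here cancellation can account for nearly all of the available gain. For example, let $S=(S_1\ S_2)$, where each square block has generic non-zeros on its diagonal and its cyclic superdiagonal. Then $S$ has $4m$ non-zeros. The equivalent matrix $(I\ \ S_1^{-1}S_2)$ has $m^2+m$, and the matching algorithms leave it unchanged because it contains an identity.

Our main result (Theorem 6) includes the following statement.

> Choose any $m\times n$ pattern that has a matching covering its rows and at most $w$ positions in each column. Put any number from $[-1,1]$ in each position. Form $S$ by replacing each number, independently, with a uniformly random multiple of $2^{-\beta}$ within distance $\sigma\le1$ of it. Suppose that $0<\varepsilon\le\frac12$ and
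> $$\beta\ \ge\ c\,wm\left(\log^2(n\beta/\varepsilon)+\log(2/\sigma)\right),$$
> where $c$ is an absolute constant. Then, with probability at least $1-\varepsilon$, one deterministic polynomial algorithm solves (SP) for **every** rational matrix equivalent to $S$.

The randomness is a zero-preserving perturbation in the sense of Spielman and Teng (2004), applied to the hidden matrix. The pattern may be chosen by an adversary and may have any density, and $S$ need not itself be sparsest. The price is that the entries must be long and $A$ must be exact, or accurate to polynomially many bits.

Recovering $S$ from (1) is also known as complete dictionary learning. Spielman, Wang and Wright (2012) do this for random patterns with $O(\sqrt m)$ non-zeros per column; Adamczak (2016) and Błasiok and Nelson (2016) reduce the number of columns needed to $O(m\log m)$. Sun, Qu and Wright (2017) allow random patterns of constant density. Awasthi and Vijayaraghavan (2018) allow arbitrary supports in most columns, provided that enough other columns have random supports. Those methods do not need long entries. To our knowledge, however, no earlier polynomial algorithm allows the whole pattern to be adversarial, with rows and columns of any length.

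Our tools have a history of their own. Separating short integer relations from long ones by lattice reduction goes back to Lagarias and Odlyzko (1985) and Frieze (1986); see also Håstad et al. (1989). Recovering a hidden lattice first and its special basis afterwards is the plan of Nguyen and Stern (1999) for hidden subset sums. Zadik et al. (2022) and Diakonikolas and Kane (2022) use lattice reduction to find one discrete vector planted in a Gaussian subspace. In our problem no row of $S$ need be shorter than the others. The new observation is that, once the lattice of the row space has been reduced, the short relations in *each separate column* reveal where that column of $S$ is zero.

Section 2 reduces (SP) to finding one subspace for each column. Section 3 finds these subspaces under a deterministic assumption on $S$, and Section 4 proves that random entries satisfy it. Section 5 finds them by differentiation, when $A$ consists of rational functions and $S$ has algebraically independent non-zeros. Section 6 treats inexact data, and Section 7 lists further questions. Logarithms are to base 2, and norms are Euclidean or operator norms.

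## 2. Envelopes and the Envelope Algorithm

Dependent rows can be discarded, so we take $A$ to be $m\times n$ of rank $m$ over a field $\mathbb F$. Its row space is $L$. For a set $W$ of rows of a matrix or pattern, $\Gamma(W)$ is the set of columns in which those rows have non-zeros. The assumption made by Hoffman and McCormick is the

**Matching Property (MP):** every square submatrix whose pattern contains a perfect matching is non-singular.

Equivalently, the rank of every submatrix is the size of a maximum matching in its pattern. One might hope that it is enough for the hidden matrix to have (MP). It is not.

**Theorem 1.** Unless NP = RP, no polynomial algorithm solves (SP) for all rational matrices that are equivalent to a matrix with (MP). (The proof is in the Appendix.) □

We shall therefore need more information about the entries of $S$. The role of (MP) will be to establish optimality once the pattern has been found.

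For a column set $C$, let $L(C)$ consist of the vectors of $L$ supported in $C$. Let $E(C)$ be the span of the unit vectors $e_c$, $c\in C$, in the quotient $\mathbb F^n/L$. Put
$$r(C)=\dim E(C)=|C|-\dim L(C).$$
This function is monotone in $C$. The next result is a form of the optimality theorem of Hoffman and McCormick; we include a short proof.

**Theorem 2.** Let $S$ be a basis of $L$ with (MP) and with row supports $C_1,\dots,C_m$. Every basis of $L$ has at least $\sum_i(r(C_i)+1)$ non-zeros.

*Proof.* Write the basis as $TS$, and order its rows so that $t_{ii}\ne0$ for all $i$. Let $Z$ be the set of columns in which row $i$ of $TS$ is zero. In $S_{\bullet Z}$, row $i$ is a combination of the other rows. By (MP), some maximum matching in $S_{\bullet Z}$ misses row $i$.

Let $W$ be the set of rows reachable from $i$ by alternating paths. Since there is no augmenting path, $|\Gamma(W)\cap Z|=|W|-1$. Thus row $i$ of $TS$ has at least $|\Gamma(W)|-|W|+1$ non-zeros. The rows of $S$ in $W$ are independent vectors of $L(\Gamma(W))$, so $|\Gamma(W)|-|W|\ge r(\Gamma(W))\ge r(C_i)$. □

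Say that subspaces $V_1,\dots,V_n$ of $\mathbb F^m$ are **envelopes** for $A$, with sets $\Phi_1,\dots,\Phi_m$, if there is a basis $u_1,\dots,u_m$ of $\mathbb F^m$ such that
$$A_{\bullet c}\in V_c=\operatorname{span}\{u_i\mid c\in\Phi_i\}\qquad\text{for all }c. \tag{2}$$
For example, if $A=US$, we may take the $u_i$ to be the columns of $U$ and the $\Phi_i$ to be the row supports of $S$. The following Envelope Algorithm (EA) is given only $A$ and the subspaces $V_c$.

> **Phase 1.** Set $\mathcal Y=0$. While $\mathcal Y\ne\mathbb F^m$, do the following.
>
> - Set $\mathcal X=\mathbb F^m$ and $\Phi=\emptyset$.
> - For $c=1,\dots,n$: if $\mathcal X\cap V_c\not\subseteq\mathcal Y$, replace $\mathcal X$ by $\mathcal X\cap V_c$ and add $c$ to $\Phi$.
> - Choose vectors of $\mathcal X$ that extend a basis of $\mathcal Y$ to one of $\mathcal X+\mathcal Y$, and label them $\Phi$. Replace $\mathcal Y$ by $\mathcal X+\mathcal Y$.
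>
> Let $U'$ have the chosen vectors as columns, and set $\overline A=(U')^{-1}A$.
>
> **Phase 2.** For $i=1,\dots,m$, let $L'$ be the span of the current rows other than row $i$. Find a minimal subset $C$ of the support of row $i$ such that $L(C)\not\subseteq L'$. Replace row $i$ by a vector of $L(C)\setminus L'$.

Whatever subspaces it is given, (EA) returns a matrix equivalent to $A$ after polynomially many field operations. Over $\mathbb Q$ it runs in polynomial time, since each $\mathcal X$ and each $L(C)$ can be computed directly from the input by solving one linear system.

**Theorem 3.** Suppose that (2) holds. Then, up to the order of the rows:

1. after Phase 1, row $i$ of $\overline A$ is supported in $\Phi_i$;
2. after Phase 2, row $i$ has at most $r(\Phi_i)+1$ non-zeros;
3. if $\Phi_i\not\subseteq\Phi_j$ for all $i\ne j$, the columns of $U'$ are multiples of the $u_i$.

*Proof.* Assume inductively that $\mathcal Y$ is spanned by some of the $u_i$. Throughout a pass, $\mathcal X=\operatorname{span}\{u_i\mid\Phi\subseteq\Phi_i\}$ and $\mathcal X\not\subseteq\mathcal Y$. At the end of the pass, take any $u_i\in\mathcal X\setminus\mathcal Y$. If $c\in\Phi_i$, then $u_i$ belonged to $\mathcal X\cap V_c$ when $c$ was examined, so $c$ was added to $\Phi$. Hence $\Phi_i=\Phi$.

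The pass therefore creates one vector labelled $\Phi_i$ for each $u_i$ that enters $\mathcal Y$. Call that vector $u'_i$. It lies in $V_c$ for every $c\in\Phi_i$. By counting dimensions, $V_c=\operatorname{span}\{u'_i\mid c\in\Phi_i\}$. Since $A_{\bullet c}\in V_c$, statement 1 follows. Under the hypothesis of statement 3, the final $\mathcal X$ of each pass is the line through one $u_i$.

For statement 2, suppose that $\dim L(C)\ge2$ in Phase 2. Every vector of a reduced echelon basis of $L(C)$ then vanishes somewhere in $C$. By minimality all of these vectors lie in $L'$, a contradiction. So $\dim L(C)=1$, and $|C|=r(C)+1\le r(\Phi_i)+1$. □

Phase 2 never enlarges a support. By Theorems 2 and 3, it remains to find the envelopes belonging to $S$.

## 3. A Lattice Algorithm for (SP)

Let $S$ be an integer matrix of rank $m$, and let $\Lambda=L\cap\mathbb Z^n$. We use two measures of $S$:

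- $\Delta$ is the greatest common divisor of the $m\times m$ minors. It equals the index in $\Lambda$ of the lattice generated by the rows of $S$.
- $\kappa=R/s_{\min}$, where $R$ is the largest norm of a row and $s_{\min}$ is the least singular value.

**Column Property (CP), with bound $K$:** $\kappa\Delta\le K$, and in no column do the non-zero entries satisfy a non-trivial integer linear relation with coefficients of absolute value at most $16^mK^2$.

The condition on relations concerns one column at a time. In particular, it allows the same number to appear in many columns.

We recall the facts that we need from Lenstra, Lenstra and Lovász (1982). From a basis of a rational lattice of rank $d$, one can compute in polynomial time a *reduced* basis $b_1,\dots,b_d$. Write its Gram–Schmidt decomposition as $b_i=b_i^*+\sum_{j<i}\mu_{ij}b_j^*$. Then:

- **(L1)** $|\mu_{ij}|\le\frac12$, and $\|b_j^*\|\ge2^{-(j-1)/2}\|b_1\|$.
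- **(L2)** If the lattice contains $t$ independent vectors of norm at most $R$, then $\|b_j\|\le2^{(d-1)/2}R$ for $j\le t$.

A basis for the integer points of a rational subspace can also be found in polynomial time (Kannan and Bachem (1979)). Now consider the Lattice Algorithm (LA), with threshold $h$:

> Compute a reduced basis of $\Lambda$, and let $B$ have these vectors as rows.
>
> For $c=1,\dots,n$:
>
> - Compute a reduced basis of the lattice $\{y\in\mathbb Z^m\mid yB_{\bullet c}=0\}$.
> - Keep the basis vectors of norm at most $h$, and let $V_c$ be the orthogonal complement of their span.
>
> Run (EA) on $B$ and $V_1,\dots,V_n$.

**Theorem 4.** Let $A$ be a rational matrix equivalent to an integer matrix $S$ that has (CP) with bound $K$. With $h=8^mK$, (LA) finds envelopes for $B$ whose sets are the row supports of $S$. Consequently:

1. its output has no more non-zeros than $S$;
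2. it solves (SP) if $S$ also has (MP);
3. if no row support of $S$ contains another, Phase 1 returns $S$ up to the order and scaling of the rows.

The running time is polynomial in the size of $A$. Conclusions 1 and 2 can be achieved without knowing $K$.

*Proof.* Write $B=US$. Since the index is $\Delta$, both $\Delta U$ and $U^{-1}$ are integer matrices. We first show that both are small.

The rows of $S$ are independent vectors of $\Lambda$. By (L2), the rows of $B$ have norm at most $2^{m/2}R$. So the rows of $U$ have norm at most $2^{m/2}\kappa$, and
$$\|U\|\le2^m\kappa. \tag{3}$$

The first row of $U$ is a non-zero vector of $\Delta^{-1}\mathbb Z^m$, so $\|b_1\|\ge s_{\min}/\Delta$. Let $z$ be a row of $U^{-1}$, so that $zB$ is a row of $S$. The coefficient of $b_j^*$ in $zB$ is $z_j+\sum_{i>j}\mu_{ij}z_i$. By (L1), its absolute value is at most $R/\|b_j^*\|\le2^{m/2}K$. Therefore
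$$\sum_{i\ge j}|z_i|\le2^{m/2}K+\tfrac32\sum_{i>j}|z_i|,$$
which gives
$$\|z\|\le2\left(\tfrac32\right)^m2^{m/2}K\le5^mK. \tag{4}$$

Fix a column $c$, and let $I$ be the support of $S_{\bullet c}$. Put
$$Y=\{y\in\mathbb Q^m\mid(yU)_i=0\text{ for all }i\in I\}.$$
The rows of $U^{-1}$ with indices outside $I$ form a basis of $Y$, and they are integer vectors orthogonal to $B_{\bullet c}$. By (4) and (L2), the first $m-|I|$ vectors of the reduced basis for column $c$ have norm at most $2^{m/2}5^mK\le h$. So at least $\dim Y$ independent vectors are kept.

Conversely, let $y$ be a kept vector. The integer vector $\Delta yU$ is orthogonal to $S_{\bullet c}$. By (3), its norm is at most $\Delta\cdot8^mK\cdot2^m\kappa\le16^mK^2$. By (CP) it vanishes on $I$, so $y\in Y$.

The kept vectors thus span $Y$ exactly, and $V_c=\operatorname{span}\{U_{\bullet i}\mid i\in I\}$. These are the required envelopes. Conclusions 1–3 follow from Theorems 2 and 3.

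Finally, $h$ is used only to compare with the norms of at most $mn$ vectors, which do not depend on $h$. If $K$ is unknown, we try all of the at most $mn+1$ essentially different thresholds and return the sparsest output. □

## 4. Random Entries

Let $P$ be an $m\times n$ pattern with at most $w$ positions in each column. Say that $S$ is **$(M,X)$-random on $P$** if it is zero outside $P$, and its entries in $P$ are independent integers with the following properties. Each has absolute value at most $X$, and each has a unimodal distribution in which no value has probability above $1/M$.

A unimodal distribution is a mixture of uniform distributions on intervals containing its mode. Hence every such entry $x$ satisfies
$$\Pr[x\equiv a\pmod q]\le\frac1q+\frac1M. \tag{5}$$
For $0<\varepsilon\le\frac12$, put
$$\ell=\log\frac{n\log(4X)}{\varepsilon},\qquad\rho=\log\frac{4X}{M}>0.$$
Our assumption on the number of random bits is
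$$\log M\ge c_0\,wm(\ell^2+\rho), \tag{6}$$
where $c_0$ is a sufficiently large absolute constant. The statement in Section 1 is the case $X=2^{\beta+1}$, $M=\sigma2^\beta$, after multiplying $S$ by $2^\beta$.

Suppose that $P$ has a matching covering its rows, and number the columns so that row $i$ is matched to column $i$. Call the set $J=\{m+1,\dots,n\}$ the *free* columns. Form a digraph on the columns, with an arc $i\to j$ for each $(i,j)\in P$ with $j\ne i$. Given a path from $i$ to $J$, we can shift the matching along it and obtain a matching that avoids column $i$.

**Theorem 5.** Suppose that $|\Gamma(W)|>|W|$ for every non-empty row set $W$ of $P$, and that (6) holds. With probability at least $1-\varepsilon$, an $(M,X)$-random matrix on $P$ has pattern $P$, has (MP), and has (CP) with bound $K=2^{c_1m(\ell^2+\rho)}$. Here $c_1$ is an absolute constant.

*Proof.* By Hall's theorem there is a matching as above. Every column has a path to $J$; otherwise the set $W$ reachable from it would have $\Gamma(W)=W$. Renumber the matched pairs in order of non-decreasing distance to $J$. We bound four failure probabilities, each by $\varepsilon/4$.

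*Minors.* There are at most $(n+1)^m$ square submatrices. If one has a perfect matching in $P$, its determinant is a non-zero multilinear polynomial of degree at most $m$. It vanishes with probability at most $m/M$. By (6), all such determinants are non-zero except with probability $\varepsilon/4$. This gives both the pattern and (MP).

*The bound on $\kappa$.* Let $D_k$ be the leading principal minor of order $k$, with $D_0=1$. Then $D_k=s_{kk}D_{k-1}+b$, where neither $D_{k-1}$ nor $b$ involves $s_{kk}$. Put $\tau=\varepsilon M/(12m)\ge1$.

Condition on all other entries, with $D_{k-1}\ne0$. The event $|D_k|<\tau|D_{k-1}|$ confines $s_{kk}$ to an interval of length $2\tau$, and so has probability at most $3\tau/M=\varepsilon/(4m)$. Thus $|D_m|\ge\tau^m$ except with probability $\varepsilon/4$. In that case $s_{\min}\ge\tau^m/(mX)^{m-1}$. Since $R\le\sqrt nX$, we get
$$\kappa\le\sqrt n\,(mX/\tau)^m,\qquad\log\kappa=O(m(\ell+\rho)). \tag{7}$$

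*The bound on $\Delta$.* We eliminate one variable at a time, in the spirit of the sieve for coprime polynomial values (see Poonen (2003)). Let $\Delta_k$ be the greatest common divisor of the $k\times k$ minors in rows $1,\dots,k$ and columns $J\cup\{1,\dots,k\}$. Then $\Delta_m=\Delta$, and we set $\Delta_0=1$.

A shortest path from $k$ to some $f\in J$ has all of its intermediate vertices below $k$. Shifting along it matches rows $1,\dots,k$ to columns $\{1,\dots,k-1,f\}$. Let $E_k$ be the corresponding minor. It does not involve $x=s_{kk}$, and it is non-zero unless the first failure occurs.

Condition on all entries other than $x$, with $E_k\ne0$. Then $\Delta_{k-1}\ne0$. Express $\Delta_{k-1}$ as an integer combination of the minors that define it. Bordering each of those minors by row $k$ and column $k$ shows that $\Delta_k$ divides $\Delta_{k-1}x+b$, for some integer $b$ not depending on $x$. Also $\Delta_k$ divides $E_k$. Dividing $\Delta_{k-1}$ and $b$ by their greatest common divisor gives coprime integers $a',b'$ with
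$$\Delta_k\le\Delta_{k-1}G,\qquad G=\gcd(E_k,\ a'x+b'). \tag{8}$$
For any $q$, the congruence $a'x+b'\equiv0\pmod q$ allows at most one residue class of $x$.

Since $|E_k|\le(mX)^m$, the number of distinct primes dividing $E_k$ is at most $p=\lceil m\log(4mX)\rceil+1$. Let $t\ge2$ satisfy $t^2\le M$. If $G>t$, then $G$ has either a prime factor above $t$ or a divisor in $(t,t^2]$. By (5),
$$\Pr[G>t]\le\frac{2p}{t}+2\sum_{q\mid E_k,\ q>t}\frac1q.$$
We estimate the sum by Rankin's method, with exponent $\alpha=1/\log(p+1)\le\frac12$:
$$\sum_{q\mid E_k,\ q>t}\frac1q\le t^{-\alpha}\prod_{j=2}^{p+1}(1-j^{\alpha-1})^{-1}\le t^{-\alpha}\exp\Big(\sum_{j=2}^{p+1}\frac4j\Big)\le(p+1)^4t^{-\alpha}.$$
Here we used $j^\alpha\le2$, and $(1-u)^{-1}\le e^{2u}$ for $0\le u\le2^{-1/2}$. Thus $\Pr[G>t]\le4(p+1)^4t^{-\alpha}$.

Choose $t$ so that $t^\alpha=16m(p+1)^4/\varepsilon$. Then $\log t=O(\ell^2)$, so $t^2\le M$ by (6), and $\Pr[G>t]\le\varepsilon/(4m)$. Applying (8) for $k=1,\dots,m$ shows that, with additional failure probability at most $\varepsilon/4$,
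$$\log\Delta\le m\log t=O(m\ell^2). \tag{9}$$

*Relations.* By (7) and (9), we may choose $c_1$ so that $\kappa\Delta\le K$ whenever none of the first three failures occurs. Put $H=16^mK^2$, which is not random. Each column has at most $(2H+1)^w$ possible relations, and each non-trivial one holds with probability at most $1/M$. By (6), $n(2H+1)^w/M\le\varepsilon/4$. □

If some row set has $|\Gamma(W)|=|W|$, then $\Delta$ can be very large. Fortunately that part of the matrix is visible in $L$ and can be removed first.

**Theorem 6.** There is a deterministic polynomial algorithm with the following property. Let $P$ be any pattern with a matching covering its rows and at most $w$ positions per column. Let $S$ be $(M,X)$-random on $P$, and assume (6). With probability at least $1-\varepsilon$, the algorithm solves (SP) for every rational matrix $A$ equivalent to $S$. It is given only $A$.

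*Proof.* The algorithm finds $C_0=\{c\mid e_c\in L\}$ and outputs these unit vectors. It then deletes the columns in $C_0$ and runs (LA), with all thresholds, on the remaining row space $L'$.

We have $L=\mathbb Q^{C_0}\oplus L'$. Every non-zero vector of minimal support lies in one summand, and Phase 2 of (EA) shows that some sparsest basis consists of such vectors. So it suffices to solve (SP) for $L'$.

Enlarge $c_0$ so that the preceding estimates apply with $\varepsilon/2$. The estimate for minors used no assumption on $\Gamma$. Hence $S$ has pattern $P$ and has (MP), except with probability $\varepsilon/2$. Assume that it does.

Let $C_1$ be the set of columns with no path to $J$. The rows matched to $C_1$ are supported in $C_1$, where they form a non-singular block. So $C_1\subseteq C_0$. Every other column is avoided by some matching that covers the rows. Deleting that column preserves the rank, so it is not in $C_0$. Thus $C_0=C_1$.

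It follows that $L'$ is the row space of the matrix $S'$ obtained by deleting $C_1$ and its matched rows. The set $C_1$ depends only on $P$, so $S'$ is $(M,X)$-random on a fixed smaller pattern. In that pattern every column has a path to $J$, and therefore $|\Gamma(W)|>|W|$ for every non-empty row set $W$. If $S'$ has any rows, Theorem 5 shows that it has (MP) and (CP), except with probability $\varepsilon/2$. Theorem 4 completes the proof. □

## 5. An Algorithm for Matrices with Parameters

Constraint matrices are often produced from data by formulas. In that situation we can avoid any assumption about the lengths of the entries. Let $\mathbb F=\mathbb Q(\theta_1,\dots,\theta_p)$, and let the entries of $A$ be given by a straight-line program. Row operations are over $\mathbb F$, and an entry counts as zero when it vanishes identically.

By the product rule, each map
$$\partial_k:L\to\mathbb F^n/L,\qquad v\mapsto\frac{\partial v}{\partial\theta_k}+L$$
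is $\mathbb F$-linear. Let $\mathcal T$ be the $\mathbb F$-span of these maps, and put $d=\dim\mathcal T$. Apply the maps to a reduced echelon basis of $L$. The Jacobian criterion then shows that $d$ is the transcendence degree of the entries of that basis. So $d$ counts the parameters on which the row space really depends.

For a basis $S$ of $L$ with row supports $C_i$, define
$$\mathcal H(S)=\{\varphi\in\operatorname{Hom}(L,\mathbb F^n/L)\mid\varphi(S_{i\bullet})\in E(C_i)\text{ for all }i\}.$$
Differentiation does not enlarge supports, so $\mathcal T\subseteq\mathcal H(S)$. Hence
$$d\le\dim\mathcal H(S)=\sum_ir(C_i)\le\sum_i(|C_i|-1). \tag{10}$$
Every matrix equivalent to $A$ therefore has at least $m+d$ non-zeros.

**Theorem 7.** The following are equivalent.

(a) Some matrix equivalent to $A$ has exactly $m+d$ non-zeros.

(b) Some basis $S$ of $L$ has a 1 in each row, with its remaining non-zeros algebraically independent over $\mathbb Q$.

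(c) $\mathcal T=\mathcal H(S)$ for some basis $S$ of $L$.

A randomized polynomial algorithm decides whether these conditions hold. When they do, it returns a straight-line program for a sparsest equivalent matrix.

*Proof.* Assume (a), and scale one entry of each row to 1. The echelon basis is a rational function of the remaining $d$ entries and has transcendence degree $d$. Those entries are thus independent, proving (b).

Assume (b). By the Jacobian criterion, an $\mathbb F$-linear combination of the partial derivatives can take any prescribed values on the independent entries. Since $S_{i\bullet}\in L$, the unit vectors at the independent positions of row $i$ span $E(C_i)$. This proves (c).

Assume (c), and write $A=US$. For $u\in\mathbb F^m$, let $\varphi_{u,c}$ be the map $yA\mapsto(yu)e_c+L$. Define
$$V_c=\{u\mid\varphi_{u,c}\in\mathcal T\}.$$
The map $\varphi_{u,c}$ sends $S_{i\bullet}$ to $(U^{-1}u)_i\,e_c+L$. Put $\Phi_i=\{c\mid e_c+L\in E(C_i)\}$. Then (c) gives
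$$V_c=\operatorname{span}\{U_{\bullet i}\mid c\in\Phi_i\}.$$
Since $C_i\subseteq\Phi_i$, these subspaces are envelopes for $A$. Also $r(\Phi_i)=r(C_i)$. By Theorem 3, (EA) returns a matrix with at most $m+\sum_ir(C_i)=m+d$ non-zeros. With (10), this proves (a).

The definition of $V_c$ does not mention $S$. To compute it, let the columns of $Z$ be a basis of the null space of $A$. Then $u\in V_c$ exactly when the matrix $uZ_{c\bullet}$ lies in the span of the matrices $(\partial A/\partial\theta_k)Z$. The algorithm computes these subspaces, runs (EA), and compares the number of non-zeros with $m+d$. It uses polynomially many field operations and zero tests on the entries of $A$ and their first derivatives. Zero tests for straight-line programs can be made in randomized polynomial time, with exponentially small error (Ibarra and Moran (1983)). □

Condition (b) holds whenever $A=TS$ and the non-zeros of $S$ are algebraically independent, however $T$ and $S$ depend on the parameters. The case $T=I$ is the generic case of Hoffman and McCormick. Here the output also comes with a certificate of optimality, namely equality with the bound $m+d$.

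## 6. Practicalities

In dictionary learning one observes an approximation to $DS$, where the dictionary $D$ is real and may have fewer rows than columns. The orthogonal lattice method of Nguyen and Stern (1999) reduces this to the exact case when the error is small enough.

**Theorem 8.** Let $S$ be an $m\times n$ integer matrix of rank $m<n$, with entries bounded by $X$. Suppose that $S$ has (CP) with bound $K$ and that no row support contains another. Put $Q=(2nX)^n$. Let $D$ be a real matrix, $Y$ a rational matrix and $\eta>0$ a rational number such that $\|Y-DS\|\le\eta$ and
$$\|Dz\|>2Q\eta\quad\text{for all }z\in\mathbb Z^m\text{ with }0<\|z\|\le Q. \tag{11}$$
Given $Y$, $m$, $K$ and $\eta$, one can recover $S$ in polynomial time, up to the order and scaling of its rows.

*Proof.* Reduce the lattice $\{(u,Yu/\eta)\mid u\in\mathbb Z^n\}$. By Cramer's rule, the null space of $S$ contains $n-m$ independent integer vectors of norm at most $\sqrt n(mX)^m$. For each of them, $\|Yu\|\le\eta\|u\|$. By (L2), the first $n-m$ reduced vectors have norm at most $Q_1=2^{n/2}\sqrt n(mX)^m$.

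For each of these reduced vectors,
$$\|Su\|\le\sqrt{mn}\,XQ_1\le Q,\qquad\|DSu\|\le\|Yu\|+\eta\|u\|\le2Q\eta.$$
By (11), $Su=0$. We have thus found the null space of $S$, and hence $L$. Now apply conclusion 3 of Theorem 4. □

If $\overline S$ is the recovered matrix and $\overline S^+$ its pseudoinverse, then $Y\overline S^+$ is within $\eta\|\overline S^+\|$ of the correspondingly permuted and scaled dictionary.

Condition (11) holds if $D$ has full column rank and least singular value above $2Q\eta$. It can also hold for an overcomplete dictionary, even one with a single row. If the entries of one row of $D$ are independent with densities at most $\phi$, a union bound shows that (11) fails with probability at most $4Q\eta\phi(2Q+1)^m$. Polynomially many bits of accuracy therefore suffice.

Together with Theorem 5, this recovers long random coefficients on every pattern that satisfies two conditions: $|\Gamma(W)|>|W|$ for all non-empty $W$, and no row support contains another. Such patterns exist already with $n=m+1$.

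These are complexity results, and we report no computational experience. The precision required by (6) far exceeds that of ordinary floating-point data. Moreover, (CP) fails when a column of the hidden matrix contains two entries of equal absolute value, as in a network matrix.

## 7. Further Questions and Conclusion

For long random entries, and for independent parameters, (SP) is polynomial as soon as *some* basis of the row space is generic. The basis that we are handed need not be. Theorem 1 shows that, unless NP = RP, this cannot be obtained from the Matching Property alone.

The main open question concerns precision. Can the number of bits in (6) be made polylogarithmic for matrices with few non-zeros per column? Lattice reduction and the conditioning of a worst-case pattern each contribute a factor $m$ to our estimate, so both would have to be handled differently.

It would also be useful to allow an unknown and arbitrarily large scaling of the columns, which leaves (SP) unchanged but alters the lattice $\Lambda$. Finally, Theorem 7 handles the case in which the optimum equals $m+d$. Is there a polynomial algorithm when the optimum exceeds $m+d$ by a fixed constant?

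## Appendix.

*Proof.* (of Theorem 1) We combine a Vandermonde construction of the kind used by Khachiyan (1995) with isolation. Take a Subset Sum instance with positive integers $a_1,\dots,a_k$ and target $b$.

Choose weights $\omega_i$ independently and uniformly from $\{1,\dots,2k\}$. By the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), a non-empty family of subsets has a unique member of least weight with probability at least $\frac12$. For each $\omega\in\{1,\dots,2k^2\}$, form the instance
$$a_i'=(2k^2+1)a_i+\omega_i,\qquad b'=(2k^2+1)b+\omega.$$
If the original instance has no solution, none of these has one. Otherwise, with probability at least $\frac12$, one of them has exactly one solution.

For each new instance choose an integer $G>b'+\sum_ia_i'$. Let $t_1,\dots,t_n$ be the $n=2k+1$ distinct numbers
$$G^i,\quad G^i+a_i'\quad(1\le i\le k),\qquad-b'-\sum_{i=1}^kG^i.$$
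A non-empty set of these with sum zero must contain the last number and exactly one number from each pair. Such sets correspond bijectively to solutions, and they have size $m=k+1$.

Let $A$ have rows $(t_c^j)_c$ for $j=0,1,\dots,m-2$ and $j=m$. Its row space consists of the values of polynomials of degree at most $m$ that have no term of degree $m-1$. A non-zero vector of this space has at most $m$ zeros, and a set of $m$ columns is the zero set of such a vector exactly when its numbers sum to zero. Every set of at most $m$ columns is independent, apart from these zero-sum sets.

If there is no solution, every basis has at least $m(n-m+1)$ non-zeros. If there is a solution, some vector $v$ has only $n-m$ non-zeros. Exchanging $v$ into a reduced echelon basis then gives fewer than $m(n-m+1)$.

Suppose that the solution is unique, with zero-sum set $C_0$. Let $S$ have first row $v$ and further rows $y_2A,\dots,y_mA$. Consider a square submatrix with column set $C$.

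- If it includes the first row and $C\subseteq C_0$, it has a zero row and no perfect matching.
- In every other case the columns $C$ of $A$ are independent, and $v$ is non-zero on $C$ if its row is included. The determinant is then a non-zero polynomial in the $y_i$.

Choose rational $y_i$ for which none of these finitely many polynomials vanishes. Then $S$ is equivalent to $A$ and has (MP).

Now run the supposed algorithm, within its time bound, on each matrix $A$. Accept if some run returns an equivalent matrix with fewer than $m(n-m+1)$ non-zeros. We never accept an instance without a solution, and we accept an instance with a solution with probability at least $\frac12$. Hence Subset Sum is in RP. □
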